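# Phase transitions in the meeting time of coupled conditional backward sampling particle filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional backward sampling particle filter (CBPF) is a Markov chain Monte Carlo sampler for hidden Markov model smoothing. Under strong mixing, two copies can be coupled to meet in $O(\log T)$ iterations, where $T$ is the time horizon, provided that the number of particles $N$ exceeds a threshold. We ask what happens below the threshold. For every $N$, we construct a strongly mixing model on which the CBPF mixes in $O(\log T)$ iterations, but *every* Markovian coupling needs more than $e^{T/8}$ iterations to meet. For these models we determine the necessary number of particles up to a constant factor. We then study the joint maximal coupling of Karjalainen, Lee, Singh and Vihola on their torus model. As $N$ increases, its meeting time can be logarithmic in $T$, then linear, and then logarithmic again. The last transition is exponential in the strong mixing constant and doubly exponential in the state dimension.

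## 1. Introduction

The conditional backward sampling particle filter (CBPF) is a Markov transition that preserves the smoothing distribution of a hidden Markov model (HMM). It combines the conditional particle filter of Andrieu et al. (2010) with the backward pass of Whiteley (2010). One iteration with $N$ particles and $T$ observations costs $O(NT)$. Running two coupled copies until they meet gives unbiased estimators (Glynn and Rhee, 2014; Jacob et al., 2020) and computable convergence bounds (Biswas et al., 2019). Both are useful only if the meeting time is short.

Under strong mixing, Lee et al. (2020) proved that an index coupling meets in $O(T)$ iterations. Karjalainen et al. (2023), hereafter KLSV, introduced the joint maximal coupling (JMC) and proved that it meets in $O(\log T)$ iterations. Both results require $N$ to exceed a threshold that depends on the model. To our knowledge, no lower bound of larger order than $\log T$ has been proved for these couplings.

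One experiment in KLSV (Section 5.1) suggests that the threshold is more than a convenience of the proof. On a model with constant potentials, JMC met with $N=1$, ran out of time with $N=3$ and $N=7$, scaled roughly linearly with $N=31$, and was stable from $N=63$. This raises the question studied here. Does the threshold belong to the sampler, to a particular coupling, or to the coupling method itself?

We find a threshold of each of the last two kinds. Theorem 1 in Section 3 gives a family of strongly mixing HMMs, indexed by an integer $m$, on which the CBPF mixes in $O(\log T)$ iterations for every $N$. An implementable coupling meets in $O(\log T)$ iterations when $N\ge c_2m$. When $N\le c_1m$, every Markovian coupling needs exponentially many iterations in $T$. Meeting can therefore be doubly exponentially slower than mixing, however the two transitions are coupled.

Theorem 5 in Section 4 concerns JMC on the family of models used in the experiment above. It shows that adding particles can change the meeting time from logarithmic to linear. The logarithmic regime returns only when $N$ is exponential in the strong mixing constant, whereas polynomially many particles suffice if they are coupled one by one. Section 5 discusses the consequences and limitations.

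The proofs compare the set of uncoupled states with oriented percolation, through block arguments of the kind described by Durrett (1984). Appendix A contains the common tools, Appendix B the exponential lower bound, and Appendix D the analysis of JMC. Appendices C and E contain supporting upper bounds.

## 2. The conditional backward sampling particle filter and its couplings

Write $[T]=\{1,\dots,T\}$. We call its elements *sites*, to distinguish them from iterations. The target density on $\mathsf X^T$ is
$$
\pi(x_{1:T})\propto M_1(x_1)G_1(x_1)\prod_{t=2}^T M_t(x_{t-1},x_t)G_t(x_t),
$$
where $M_1$ is an initial density, the $M_t$ are transition densities and the $G_t$ are potentials. All our models satisfy the strong mixing assumption of KLSV.

**Assumption A1.** There are constants, independent of $t$ and $T$, such that $0<\underline M\le M_t\le\overline M<\infty$ and $0<\underline G\le G_t\le\overline G<\infty$.

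Put $\kappa=\overline M/\underline M$ and $g=\overline G/\underline G$. The target is the law of a Markov chain with transitions proportional to $M_t(x_{t-1},x_t)G_t(x_t)\beta_t(x_t)$, where $\sup\beta_t/\inf\beta_t\le\kappa$. Its initial and transition densities are therefore at least
$$
\sigma=\underline M/(\kappa g). \tag{1}
$$

**Algorithm 1** (CBPF with reference $x=x_{1:T}$).

1. Set $X_t^0=x_t$ for all $t$, and $\zeta_1=M_1$.
2. For $t=1,\dots,T$, draw the *new* particles $X_t^{1:N}$ independently from $\zeta_t$, and set
$$
W_t^i=\frac{G_t(X_t^i)}{\sum_{j=0}^NG_t(X_t^j)},\qquad \zeta_{t+1}=\sum_{i=0}^NW_t^iM_{t+1}(X_t^i,\cdot).
$$
3. For $t=T,\dots,1$, draw $J_t$ from the probability vector $B_t$, where $B_T=W_T$ and $B_t^i\propto W_t^iM_{t+1}(X_t^i,X_{t+1}^{J_{t+1}})$ for $t<T$.
4. Output $x'=(X_1^{J_1},\dots,X_T^{J_T})$.

The resulting kernel $P_N$ preserves $\pi$ (Chopin and Singh, 2015). A *Markovian coupling* is a process $(\mathbf S_k,\tilde{\mathbf S}_k)_{k\ge0}$ such that, given its history up to iteration $k$, the laws of $\mathbf S_{k+1}$ and $\tilde{\mathbf S}_{k+1}$ are $P_N(\mathbf S_k,\cdot)$ and $P_N(\tilde{\mathbf S}_k,\cdot)$. Such couplings are also called co-adapted. The joint law of the next step may depend on the whole history, and need not be computable. The meeting time is
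$$
\tau=\inf\{k\ge0:\mathbf S_k=\tilde{\mathbf S}_k\}.
$$
Following KLSV, we call a site where the two paths differ a *hole*.

By the *maximal coupling* of $\mu$ and $\nu$ we mean the one produced by the usual rejection sampler (KLSV, Algorithm 4). It puts the measure $\mu\wedge\nu$ on the diagonal, and its remaining part is
$$
(\mu-\nu)_+\otimes(\nu-\mu)_+\big/\|\mu-\nu\|_{\rm TV}. \tag{2}
$$

A *coupled CBPF* runs Algorithm 1 from two references $x$ and $\tilde x$. It uses the same new particles at site 1, some coupling of $\zeta_t^{\otimes N}$ and $\tilde\zeta_t^{\otimes N}$ at each later site, and the maximal coupling of $B_t$ and $\tilde B_t$ in the backward pass. JMC uses the maximal coupling of $\zeta_t^{\otimes N}$ and $\tilde\zeta_t^{\otimes N}$. The independent maximal coupling (IMC) uses $N$ independent draws from the maximal coupling of $\zeta_t$ and $\tilde\zeta_t$.

We start the chains as in the unbiased estimator of KLSV (Algorithm 3), and also allow a stationary start.

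**Assumption A2.** The path $\tilde{\mathbf S}_0$ is drawn from $\pi$ or from the particle filter, that is, Algorithm 1 without the particles of index $0$. Given this path, $\mathbf S_0\sim P_N^L(\tilde{\mathbf S}_0,\cdot)$ for some lag $L\ge1$, which may depend on $T$.

## 3. Markovian couplings with few particles

Let $p\in(0,1/10)$ be a small absolute constant, chosen in Appendix B, and put $\eta=p^3$. Let $V$ be the vertex set of a fixed directed graph that resembles a random graph of edge density $p$, in the sense of Lemma 9. Let $Q$ be the stochastic matrix whose row $Q(u,\cdot)$ is proportional to $1$ on the out-neighbours of $u$ and to $\eta$ elsewhere.

For $m\ge2$, take $\mathsf X=V\times[m]$, a uniform $M_1$, and observations $y_t\in[m]$. Set
$$
M_t\big((u,s),(v,s')\big)=\frac{Q(u,v)}m,\qquad
G_t(v,s)=\begin{cases}1,&s=y_t,\\ \eta^2/m,&s\ne y_t.\end{cases} \tag{3}
$$
The latent state consists of a Markov chain on $V$ and an independent uniform label. The label is observed with a small probability of error. Assumption A1 holds with $\kappa$ an absolute constant and $g=m/\eta^2$.

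**Theorem 1.** *There are absolute constants $0<c_1<c_2$ such that the following hold for model (3), for every fixed $m$ and $N$.*

*(i) The mixing time of $P_N$ is $O(\log T)$, uniformly in the observations.*

*(ii) If $N\le c_1m$, then*
$$
\lim_{T\to\infty}\ \sup\ \mathbb P\big(\tau\le e^{T/8}\big)=0,
$$
*where the supremum is over all observations, all initialisations in A2 and all Markovian couplings.*

*(iii) If $N\ge c_2m$, then some coupled CBPF satisfies $\mathbb P(\tau>k)\le T2^{-k}$ for all $k$ and all initial paths.*

Part (ii) is the main assertion, and is proved in Appendix B. Informally, when $N\ll m$ a new particle rarely has the correct label, so the path changes at isolated sites. A new vertex must usually be joined to the vertices at both neighbouring sites. Distinct vertices have nearly disjoint neighbourhoods, so a change next to a hole almost always leaves another hole. The exceptions are rare events for each chain on its own. A coupling can correlate them, but cannot make them frequent.

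Parts (i) and (iii) follow from two supporting results, proved in Appendices E and C.

**Proposition 2.** *Suppose that A1 holds and $\mathsf X$ is finite. For each $N\ge1$ there are $C<\infty$ and $\lambda<1$, independent of $T$, such that $\|P_N^k(x,\cdot)-\pi\|_{\rm TV}\le C\sqrt T\lambda^k$ for all $x$ and $k$.*

**Proposition 3.** *Suppose that A1 holds, that $M_t((u,s),(v,s'))=Q(u,v)\nu(s')$ on a product space, and that $G_t(v,s)$ depends only on $s$. Draw each pair of new particles independently, with maximally coupled first coordinates and a common, independent second coordinate. If $N\ge4\kappa^3g$, then $\mathbb P(\tau>k)\le T2^{-k}$ for all $k$ and all initial paths.*

**Remark 4.** For any given $N$, part (ii) applies once $m\ge N/c_1$. The unbiased estimator then has exponential expected cost. The total variation bound of Biswas et al. (2019) at iteration $k$ is at least $\mathbb P(\tau>k)$. It therefore stays uninformative for exponentially many iterations, whatever the lag.

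The contraction argument of KLSV (Theorem 5) also cannot be extended to all $N$ by changing the coupling or reweighting the distance. Indeed, suppose that a metric on $\mathsf X^T$ has its nonzero values in $[1,e^{CT}]$, and that a one-step coupling contracts it by a factor $1-\delta$ in expectation. Then $\mathbb P(\tau>k)\le e^{CT-\delta k}$, and part (ii) forces $\delta=O(Te^{-T/8})$.

Markovian couplings are known to be inefficient for some other chains (Burdzy and Kendall, 2000). The closest rigorous result we know is that of Kumar and Ramesh (2001), who found instances of the Jerrum–Sinclair chain with polynomial mixing time and exponential Markovian coupling time. In physics, the persistence of holes is called damage spreading. Hinrichsen et al. (1997) proposed asking whether it occurs for every implementation of a given dynamics. Bernard et al. (2010) and Hukushima and Krauth (2024) relate it to slow coupling in spin glasses and hard spheres, largely through simulation.

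## 4. Joint maximal coupling on a torus

Let $\mathsf X=(\mathbb R/\mathbb Z)^d$, let $1/w\ge4$ be an integer, and put $D=w^{-d}$. Write $\Lambda(x)$ for the closed cube of side $w$ centred at $x$. For $a\in(0,1)$, set
$$
M_1\equiv1,\qquad M_t(x,x')=M(x,x')=a+(1-a)D\,\mathbb I\{x'\in\Lambda(x)\},\qquad G_t\equiv1. \tag{4}
$$
For $d=1$ this is the torus model of KLSV with constant potentials. We have $\kappa=1+(1-a)D/a\le D/a$.

**Theorem 5.** *Consider JMC for model (4) under A2. There is an absolute constant $a_0<1$, and for each $a\in(0,1)$ there are positive constants $c,C,D_0$ depending only on $a$, such that the following hold when $D\ge D_0$.*

*(i) If $N=1$ and $a\ge a_0$, then $\mathbb P(\tau>k)\le CTe^{-ck}$ for all $T$ and $k$.*

*(ii) If $D^8\le N\le e^{cD}$, then*
$$
\lim_{T\to\infty}\mathbb P\Big(\frac{T}{7N^6}<\tau\le T\Big)=1.
$$

*(iii) If $N\ge e^{CD}$, then $\mathbb P(\tau>k)\le T2^{-k}$ for all $T$ and $k$.*

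The proof is in Appendix D. The slowdown occurs because JMC couples either all new particles at a site or none. After a failure, the two particle systems are nearly independent, and their predictive laws have squared Hellinger distance of order $D/N$. The $N$-fold products then overlap with probability $e^{-\Theta(D)}$, which does not improve with $N$. Further particles make failures only polynomially rarer, while each failure lasts for exponentially many sites.

**Remark 6.** By parts (ii) and (iii), the threshold above which JMC always has logarithmic meeting time is $\exp(\Theta(\kappa))$, for fixed $a$. For fixed $w$, this is doubly exponential in $d$. KLSV (Section 6) ask how the threshold depends on the dimension, and this answers their question for JMC on model (4).

Proposition 3 with a trivial second coordinate shows that IMC meets in $O(\log T)$ iterations once $N\ge4(D/a)^3$. For large $D$, both IMC and the sampler itself are thus fast throughout the range in part (ii).

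## 5. Discussion

The number of particles needed for fast mixing can be much smaller than the number needed for fast meeting. A value of $N$ that suits the sampler should therefore be checked separately before it is used for unbiased estimation. Conversely, long meeting times need not indicate poor mixing. Theorem 5 also gives a mathematical reason for the advantage of IMC over JMC seen in the experiments of KLSV.

Our constants are far from those relevant in practice. In particular, Theorem 5 does not cover the experimental values $a=0.1$ and $D=5$, or the range $2\le N<D^8$. We locate the transition in Theorem 1 up to constant factors in $N$, and the last transition in Theorem 5 up to constant factors in $\log N$. We do not prove that there are sharp critical values.

Two ways around the lower bounds remain. The proof of Theorem 5(ii) uses the independent residuals in (2), so another maximal coupling of the product laws may behave better. Theorem 1 does not cover couplings that look several iterations ahead. We do not know whether such a coupling can be implemented efficiently for every $N$.

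## Appendix A. Percolation and initialisation

A random set $\mathcal B\subset\mathbb Z\times\{0,1,\dots\}$ is *$\varepsilon$-sparse* if $\mathbb P(A\subset\mathcal B)\le\varepsilon^{|A|}$ for every finite $A$. We call it *sparse* if it is $10^{-3}$-sparse.

For $\varepsilon\le1$, a union of $r$ arbitrarily dependent $\varepsilon$-sparse sets is $r\varepsilon^{1/r}$-sparse. To see this, assign each point of $A$ to one of the sets. There are $r^{|A|}$ assignments, and each gives at least $|A|/r$ points to some set.

The next lemma adapts the Lipschitz percolation argument of Dirr et al. (2010).

**Lemma 7.** *Let $\mathcal B$ be sparse, and let $f:\{0,\dots,n\}\to\mathbb R$ satisfy $|f(j+1)-f(j)|\le1/2$. There is a random integer-valued function $\varphi>f$ such that $|\varphi(j+1)-\varphi(j)|\le1$ and $(\varphi(j),j)\notin\mathcal B$ for all $j$, and*
$$
\mathbb P\big(\varphi(j)>f(j)+r\big)\le2^{-r},\qquad r=0,1,\dots.
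$$

*Proof.* In $\mathbb Z\times\{0,\dots,n\}$, allow all diagonal steps from $(t,j)$ to $(t-1,j\pm1)$. Allow the horizontal step to $(t+1,j)$ if that point is in $\mathcal B$. Let $\mathcal R$ be the set reachable from $\{(t,j):t\le f(j)\}$, and put
$$
\varphi(j)=\inf\{t:(t,j)\notin\mathcal R\}.
$$

If $\varphi(j)>f(j)+r$ with $r\ge1$, then a self-avoiding allowed path reaches $(\lfloor f(j)\rfloor+r,j)$. A horizontal step increases $t-f(j)$ by one, and a diagonal step decreases it by at least $1/2$. The path thus has some length $l\ge r$, and at least $l/3$ of its steps are horizontal. At most $3^l$ paths of length $l$ end at a given point. The probability is therefore at most $\sum_{l\ge r}3^l10^{-l}\le2^{-r}$.

In particular, $\varphi$ is almost surely finite. The horizontal steps give $(\varphi(j),j)\notin\mathcal B$, and the diagonal steps give $\varphi(j\pm1)\ge\varphi(j)-1$. ∎

The second lemma shows that the initial pair contains any prescribed local pattern.

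**Lemma 8.** *Assume A1 and A2, and fix $N$, $r$ and $\alpha>0$. Let $A_t,\tilde A_t\subset\mathsf X$ have dominating measure at least $\alpha$. With probability tending to one as $T\to\infty$, uniformly in the lag, there are $r$ consecutive sites in $[T/4,T/2]$ at which $[\mathbf S_0]_t\in A_t$ and $[\tilde{\mathbf S}_0]_t\in\tilde A_t$.*

*Proof.* Run Algorithm 1 with any reference, or with none. The particle $X_t^1$ falls in the prescribed set with conditional probability at least $\underline M\alpha$. The event $J_t=1$ has conditional probability at least $1/(\kappa g(N+1))$. Among any $n$ disjoint windows of length $r$, the number on which the output follows the pattern therefore dominates a $\mathrm{Binomial}(n,\theta)$ variable. Here $\theta>0$ depends only on $N,r,\alpha$ and A1. By (1), the same holds for a draw from $\pi$.

Apply this to $\tilde{\mathbf S}_0$ and $\lfloor T/(5r)\rfloor$ disjoint windows in $[T/4,T/2]$. Then apply it conditionally to the last of the $L$ transitions producing $\mathbf S_0$, using the windows that passed the first test. The failure probability is at most $(1-\theta^2)^{\lfloor T/(5r)\rfloor}$. ∎

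## Appendix B. Survival of uncoupled states under every Markovian coupling

Write $\mathrm{Out}(u)=\{v:u\to v\}$ and $\mathrm{In}(z)=\{v:v\to z\}$. The graph in model (3) is any graph with the following properties.

**Lemma 9.** *For each $p\in(0,1/10)$ there is a directed graph on $n\ge3/p$ vertices such that, for all $u\ne u'$ and $z\ne z'$,*
$$
0.9np\le|\mathrm{Out}(u)|\le1.1np,\qquad|\mathrm{Out}(u)\cap\mathrm{In}(z)|\ge0.9np^2,
$$
$$
|\mathrm{Out}(u)\cap\mathrm{Out}(u')\cap\mathrm{In}(z)|\le2np^3,\qquad|\mathrm{Out}(u)\cap\mathrm{In}(z)\cap\mathrm{In}(z')|\le2np^3.
$$

*Proof.* Make each ordered pair an edge independently with probability $p$. After discarding the at most three vertices named in it, each count is binomial with success probability $p$, $p^2$ or $p^3$. Hoeffding's inequality and a union bound over $O(n^3)$ events prove the claim for large $n$. ∎

The normalising constant of each row of $Q$ lies in $[0.9np,1.2np]$. Hence, for any vertices $u,u',v$,
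$$
\frac{Q(u,v)}{Q(u',v)}\le
\begin{cases}2/\eta&\text{always},\\ 2&\text{if }u'\to v,\\ 2\eta&\text{if }u'\to v\text{ and }u\not\to v.\end{cases} \tag{5}
$$
We take $c_1=p^2$, and assume throughout this appendix that $h=N/m\le p^2$.

### B.1. Local description of one iteration

Call a state $(v,s)$ at site $t$ *heavy* if $s=y_t$, and *light* otherwise. We generate Algorithm 1 from the inputs
$$
\xi_t=\big(R_t,(s_t^i,U_t^i,\Phi_t^i)_{i=1}^N\big),\qquad t\in[T],
$$
all of whose components are independent. The variables $R_t$ and $U_t^i$ are uniform on $(0,1)$, and $s_t^i$ is uniform on $[m]$. For $t\ge2$, the random map $\Phi_t^i:V\to V$ satisfies $\Phi_t^i(v)\sim Q(v,\cdot)$. At site 1, $\Phi_1^i$ is a uniform vertex and $X_1^i=(\Phi_1^i,s_1^i)$.

For $t\ge2$, particle $i$ selects an ancestor from $W_{t-1}$ by inversion at $U_t^i$, with the reference listed first. If that ancestor has vertex $v$, then $X_t^i=(\Phi_t^i(v),s_t^i)$. The index $J_t$ is selected from $B_t$ by inversion at $R_t$. For this selection we list the light particles first, then the new heavy particles, and last the reference if it is heavy. Denote the output by $\Gamma(x,\xi)$.

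Every Markovian coupling can be equipped with such inputs. Given the coupled process, draw $\xi^{(k)}$ from the law of $\xi$ conditioned on $\Gamma(\mathbf S_{k-1},\xi)=\mathbf S_k$. Draw $\tilde\xi^{(k)}$ likewise, making all these draws conditionally independent. Let $\mathcal F_k$ be generated by the states and inputs up to iteration $k$.

Given $\mathcal F_{k-1}$, the law of $\mathbf S_k$ is still $P_N(\mathbf S_{k-1},\cdot)$. Hence $\xi^{(k)}$ has the law of $\xi$ and is independent of $\mathcal F_{k-1}$. The same holds for $\tilde\xi^{(k)}$. We assume nothing about their joint law.

Consider one iteration from paths $x,\tilde x$ with vertices $v_t,\tilde v_t$, and mark outputs by primes. We define events for the first chain, and use the symmetric definitions for the second. An *attempt* at $t$ is an index $i\ge1$ with $s_t^i=y_t$. For $t\ge2$, its *proposal* is $z=\Phi_t^i(v_{t-1})$. For $2\le t\le T-1$, there is an *accident* at $t$ if any of the following occurs.

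- (a) There are at least two attempts in total at $t-1,t,t+1$.
- (b) $R_t\le2h\eta$.
- (c) There is an attempt $i$ at $t$ for which $U_t^i>1-h$, or $R_t\le4\eta$, or $z\notin\mathrm{Out}(v_{t-1})$.
- (d) There is an attempt at $t$ with $z\in\mathrm{Out}(v_{t-1})\cap\mathrm{In}(v_{t+1})$, such that either $\tilde v_{t-1}\ne v_{t-1}$ and $z\in\mathrm{Out}(\tilde v_{t-1})$, or $\tilde v_{t+1}\ne v_{t+1}$ and $z\in\mathrm{In}(\tilde v_{t+1})$.

There is a *success* at $t$ if $R_t\le1/4$ and some attempt at $t$ has $z\in\mathrm{Out}(v_{t-1})\cap\mathrm{In}(v_{t+1})$. By Lemma 9, for any $x$ and $\tilde x$,
$$
\begin{aligned}
\mathbb P(\text{accident at }t)&\le\tfrac92h^2+2h\eta+h(h+4\eta+2p^2)+5hp^2\le15hp^2,\\
\mathbb P(\text{success at }t)&\ge\tfrac14\Big(1-\big(1-\tfrac{3p}{4m}\big)^N\Big)\ge hp/8.
\end{aligned} \tag{6}
$$
Given the two paths, both events depend only on $\xi_{t-1},\xi_t,\xi_{t+1}$.

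Say that $t$ is *settled* in $x$ if $x_{t-1},x_t,x_{t+1}$ are heavy and $v_t\to v_{t+1}$. Say that the chain *moves* at $t$ if $J_t\ne0$.

**Lemma 10.** *Suppose that there is no accident at $t$.*

*(i) If $x_t$ is heavy or there is an attempt at $t$, then $x_t'$ is heavy.*

*Suppose also that there is no accident at $t\pm1$, and that $x_{t-1},x_t,x_{t+1}$ are heavy.*

*(ii) A success at $t$ causes a move at $t$.*

*(iii) If $t$ is settled in $x$ or there is a success at $t$, then $t$ is settled in $x'$. If in addition the chain moves at $t$, then $v_t'$ is the proposal of an attempt at $t$ and lies in $\mathrm{Out}(v_{t-1})\cap\mathrm{In}(v_{t+1})$.*

*Proof.* If some particle at $t$ is heavy, then by (5) the light particles have total backward probability at most $N(\eta^2/m)(2/\eta)=2h\eta$. Since (b) fails, a heavy particle is selected. This proves (i).

Under the further assumptions, all three sites stay heavy, and the reference is kept at those without an attempt. Since (a) fails, there is at most one attempt among them. The claims are immediate unless it occurs at some $u\in\{t,t+1\}$. In that case the reference is the only heavy particle at $u-1$, so $W_{u-1}^0\ge1-h$. Since (c) fails at $u$, the attempt produces the particle $(z,y_u)$ with $v_{u-1}\to z$.

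If $u=t+1$, then $v_t'=v_t$ and $v_{t+1}'\in\{v_{t+1},z\}$, so a settled $t$ remains settled.

If $u=t$, then $x_{t+1}'=x_{t+1}$. When $z\to v_{t+1}$, (5) gives $B_t^0\le2/3$, so $R_t\le1/4$ selects the new heavy particle. When $z\not\to v_{t+1}$ and $t$ is settled, (5) gives $1-B_t^0\le2h\eta+2\eta\le4\eta<R_t$, so the reference is kept. These two cases prove (ii) and (iii). ∎

### B.2. Spread of holes

Call $t$ *infected* if $t$ and $t+1$ are settled in both paths, $v_t\ne\tilde v_t$ and $v_{t+1}\ne\tilde v_{t+1}$.

Let $K=\lceil h^{-1}p^{-3/2}\rceil$. Block $j\ge0$ consists of iterations $3Kj+1,\dots,3K(j+1)$, divided into three phases of length $K$. For $4\le t\le T-4$, call $(t,j)$ *good* if, in both chains, each of the sites $t-2,\dots,t+3$ has no accident during block $j$ and has a success in every phase. Let $\mathcal B$ be the set of pairs in this range that are not good.

**Lemma 11.** *Suppose that $t$ is infected at the start of block $j$ and that $(t,j)$ is good. Then $t$ stays infected throughout the block, and $t-1,t,t+1$ are infected at its end.*

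*Proof.* Consider an iteration in the block, and sites $u,u+1\in\{t-1,\dots,t+2\}$ that are settled in both paths. By Lemma 10(iii), whether or not the second chain moves,
$$
\tilde v_u'\in\mathrm{In}(\tilde v_{u+1}),\qquad\tilde v_{u+1}'\in\mathrm{Out}(\tilde v_u).
$$
If $v_{u+1}\ne\tilde v_{u+1}$ and the first chain moves at $u$, then $v_u'\notin\mathrm{In}(\tilde v_{u+1})$, because (d) fails. Likewise, if $v_u\ne\tilde v_u$ and the first chain moves at $u+1$, then $v_{u+1}'\notin\mathrm{Out}(\tilde v_u)$. By symmetry between the chains, we obtain the following rule: if the vertices differ at one of these two sites, a move by either chain at the other site leaves different vertices there.

By Lemma 10, the sites $t$ and $t+1$ stay settled. The rule shows that their vertices stay different, so $t$ stays infected. After the first phase, all six sites are heavy in both paths. After the second, $t-1,\dots,t+2$ are settled in both. In the third, the successes at $t-1$ and $t+2$ cause moves. By the rule, the vertices there become different and remain so. ∎

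**Lemma 12.** *If $p$ is a sufficiently small absolute constant, then $\mathcal B$ is sparse conditionally on $\mathcal F_0$, under every Markovian coupling.*

*Proof.* Fix one chain and one residue class of sites modulo 3. Given $\mathcal F_{k-1}$, the events in (6) at different sites of this class in iteration $k$ are independent. By successive conditioning, accidents at $l$ prescribed pairs of site and iteration have probability at most $(15hp^2)^l$.

Summing over the iteration within each block, the set of $(u,j)$ with an accident at $u$ in block $j$ is $45Khp^2$-sparse. Similarly, the set of $(u,j)$ with no success at $u$ in a specified phase is $(1-hp/8)^K$-sparse. These parameters are at most $90\sqrt p$ and $e^{-1/(8\sqrt p)}$.

There are two chains, three residue classes, four types of failure and six sites. Thus $\mathcal B$ is covered by 144 translates of such sets, and the claim follows from the bound for unions in Appendix A. ∎

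### B.3. Proof of Theorem 1

Parts (i) and (iii) follow from Propositions 2 and 3, with $c_2=4\kappa^3/\eta^2$.

For (ii), fix $p$ as in Lemma 12. Every out-degree is at least two, so there are directed walks $(v_t)$ and $(\tilde v_t)$ that differ at every site. Fix $r$, and apply Lemma 8 with $r+3$ sites, $A_t=\{(v_t,y_t)\}$ and $\tilde A_t=\{(\tilde v_t,y_t)\}$. With probability $1-o(1)$, there is $t_0\in[T/4,T/2]$ such that $t_0+1,\dots,t_0+r$ are initially infected.

Condition on $\mathcal F_0$, and apply Lemma 7 with $f\equiv t_0$ and $n=\lceil e^{T/8}\rceil$. Suppose that $\varphi(0)\le t_0+r$ and that $\varphi(j)\le t_0+\lfloor T/4\rfloor$ for all $j\le n$. For large $T$, every $(\varphi(j),j)$ is then good. By Lemma 11 and induction, $\varphi(j)$ is infected throughout block $j$, so $\tau>n$. Therefore
$$
\mathbb P(\tau\le e^{T/8})\le o(1)+2^{-r}+(n+1)2^{-\lfloor T/4\rfloor},
$$
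uniformly in the observations, the initialisation and the coupling. The last term vanishes because $e^{1/8}<2^{1/4}$. Let $T\to\infty$ and then $r\to\infty$. ∎

## Appendix C. Contraction for the number of uncoupled states

Consider one iteration of a coupled CBPF under A1. Let $H$ be the set of holes in the references, and let $q_t$ be the probability that the outputs have a hole at $t$. Define
$$
\mathcal D_t=\{0\le i\le N:X_t^i\ne\tilde X_t^i\},\qquad
\delta_t=\max\Big\{\sum_{i\in\mathcal D_t}W_t^i,\ \sum_{i\in\mathcal D_t}\tilde W_t^i\Big\}.
$$
The next lemma is a weighted form of the index coupling estimates of Lee et al. (2020) and KLSV.

**Lemma 13.** *For $1\le\theta\le1+1/(2\kappa)$,*
$$
\sum_{t=1}^T\theta^{-t}q_t\le2\kappa^2\sum_{t=1}^T\theta^{-t}\,\mathbb E\delta_t.
$$

*Proof.* Outside $\mathcal D_t$, the vectors $W_t$ and $\tilde W_t$ are proportional, so
$$
\sum_{i\notin\mathcal D_t}W_t^i\wedge\tilde W_t^i=1-\delta_t. \tag{7}
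$$
Also $W_t^i/\kappa\le B_t^i\le\kappa W_t^i$. Given the forward pass and the indices after $t$, the event $J_t=\tilde J_t\notin\mathcal D_t$ thus has probability at least $(1-\delta_t)/\kappa$.

If $t=T$ or the outputs agree at $t+1$, then $B_t$ and $\tilde B_t$ are also proportional outside $\mathcal D_t$. The same event then has probability at least $1-\kappa\delta_t$. With $q_{T+1}=0$, it follows that
$$
q_t\le(1-1/\kappa)q_{t+1}+\kappa\,\mathbb E\delta_t.
$$
Multiply by $\theta^{-t}$, sum over $t$, and use $\theta(1-1/\kappa)\le1-1/(2\kappa)$. ∎

*Proof of Proposition 3.* The kernel $M_t$ contracts total variation by a factor $1-1/\kappa$. By (7), each pair of new particles at $t$ therefore differs with conditional probability at most $(1-1/\kappa)\delta_{t-1}$, where $\delta_0=0$.

The potentials of the new particles are the same in both systems, and are independent of which pairs differ. Moreover,
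$$
\delta_t\le\frac gN\mathbb I\{t\in H\}+\frac{\sum_{i=1}^NG_t(X_t^i)\mathbb I\{i\in\mathcal D_t\}}{\sum_{i=1}^NG_t(X_t^i)}.
$$
Hence $\mathbb E\delta_t\le(g/N)\mathbb I\{t\in H\}+(1-1/\kappa)\mathbb E\delta_{t-1}$, and so $\sum_t\mathbb E\delta_t\le\kappa g|H|/N$.

Lemma 13 with $\theta=1$ gives $\sum_tq_t\le|H|/2$. After $k$ iterations the expected number of holes is at most $T2^{-k}$, and Markov's inequality completes the proof. ∎

## Appendix D. The three regimes of the joint maximal coupling

We now consider JMC for model (4), with $a$ fixed.

### D.1. Forward coupling process

Fix the references, with set of holes $H$. Let $\mathcal G_t$ be generated by both particle systems up to site $t$, and let $F_t=\{X_t^{1:N}=\tilde X_t^{1:N}\}$. The $\mathcal G_t$-measurable variable
$$
\omega_t=1-\|\zeta_{t+1}^{\otimes N}-\tilde\zeta_{t+1}^{\otimes N}\|_{\rm TV}
$$
equals $\mathbb P(F_{t+1}\mid\mathcal G_t)$.

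Write $\mathcal H_t^2=\frac12\int(\zeta_{t+1}^{1/2}-\tilde\zeta_{t+1}^{1/2})^2$. Le Cam's inequalities and the product rule for Hellinger affinities give
$$
\tfrac12(1-\mathcal H_t^2)^{2N}\le\omega_t\le(1-\mathcal H_t^2)^N,\qquad1-\omega_t\le\sqrt{2N\mathcal H_t^2}. \tag{8}
$$
Since both densities are at least $a$, we also have
$$
\tfrac18\|\zeta_{t+1}-\tilde\zeta_{t+1}\|_1^2\le\mathcal H_t^2\le\min\Big\{1-a,\ \tfrac1{8a}\|\zeta_{t+1}-\tilde\zeta_{t+1}\|_2^2\Big\}. \tag{9}
$$
Call a pair of states, or a hole, *wide* if the two states are at sup-distance at least $w$ on the torus.

**Lemma 14.** *On $F_t$, we have $1-\omega_t\le\epsilon\,\mathbb I\{t\in H\}$, where $\epsilon=\sqrt{D/(aN)}$. If also $t$ is a wide hole, then $1-\omega_t\ge(1-a)/(N+1)$.*

*Proof.* On $F_t$,
$$
\zeta_{t+1}-\tilde\zeta_{t+1}=\frac{(1-a)D}{N+1}\big(\mathbb I_{\Lambda(x_t)}-\mathbb I_{\Lambda(\tilde x_t)}\big).
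$$
This vanishes for $t\notin H$, and has squared $L^2$ norm at most $2D/(N+1)^2$. The first claim follows from (8) and (9). For a wide hole, the total variation distance between these two densities is $(1-a)/(N+1)$, and taking products cannot decrease it. ∎

The next lemma sharpens, for this model, the recoupling estimate of KLSV.

**Lemma 15.** *Let $s=\lceil a^{-1}\log N\rceil$. If $t+s<T$, then $\mathbb P(F_{t+s+1}\mid\mathcal G_t)\ge\frac12e^{-4D/a^4}$.*

*Proof.* Put $e_t=\|\zeta_{t+1}-1\|_2^2$. The function $\zeta_{t+1}-1$ is the average of the $N+1$ functions $M(X_t^i,\cdot)-1$, each of squared norm at most $D$. In particular, $e_t\le D$.

Given $\mathcal G_{t-1}$, the terms with $i\ge1$ are independent. Their mean is $(1-a)$ times the convolution of $\zeta_t-1$ with a probability density. Hence
$$
\mathbb E[e_t\mid\mathcal G_{t-1}]\le\Big((1-a)\sqrt{e_{t-1}}+\frac{\sqrt D}N\Big)^2+\frac DN\le(1-a)e_{t-1}+\frac{2D}{aN}.
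$$
Iterating gives $\mathbb E[e_{t+s}\mid\mathcal G_t]\le3D/(a^2N)$, and the same holds for the second system. By (9), $\mathbb E[\mathcal H_{t+s}^2\mid\mathcal G_t]\le2D/(a^3N)$.

Since $1-u\ge e^{-u/a}$ for $0\le u\le1-a$, (8) gives $\omega_{t+s}\ge\frac12\exp(-2N\mathcal H_{t+s}^2/a)$. The claim follows from Jensen's inequality. ∎

For the next two lemmas, assume that $D^8\le N\le e^{cD}$, with $c$ small and $D$ large in terms of $a$. Call site $t$ *separated* if $\omega_t\le N^{-8}$ and $(X_t^i,\tilde X_t^i)$ is wide for some $i\ge1$.

**Lemma 16.** *Fix $X_t^0$ and $\tilde X_t^{0:N}$ arbitrarily, and draw $X_t^{1:N}$ independently from a density bounded below by $a$. Then $t$ is separated with probability at least $1-N^{-8}$.*

*Proof.* Generate each particle by a mixture that makes a uniform draw with probability $a$. Except with probability $e^{-aN/8}$, the number $n$ of uniform draws is at least $aN/2$. Condition on their indices and on all other particles. Since $(2w)^d\le1/2$, the probability of having no wide pair is at most $2^{-n}$.

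Let $Y(z)$ count the uniform particles in $\Lambda(z)$. For a function $b$ fixed by the conditioning,
$$
(\zeta_{t+1}-\tilde\zeta_{t+1})(z)=\frac{(1-a)D}{N+1}\big(Y(z)-b(z)\big).
$$
Put $\lambda=n/D$, which exceeds $1024$ for large $D$. Call $z$ *close* if $|Y(z)-b(z)|\le\sqrt\lambda/64$.

For fixed $z$, the $D$ cubes $\Lambda(z+w\mathbf k)$ with $\mathbf k\in[1/w]^d$ tile the torus. Their counts have the law of independent $\mathrm{Poisson}(\lambda)$ variables conditioned to sum to $n$. The conditioning event has probability at least $1/(e\sqrt n)$.

Each Poisson point mass is at most $\lambda^{-1/2}$. Such a variable therefore lies within $\sqrt\lambda/64$ of a given number with probability at most $1/16$. It follows that at least half of the points $z+w\mathbf k$ are close with probability at most
$$
e\sqrt n\,2^D16^{-D/2}\le e\sqrt N\,2^{-D}.
$$

By Fubini's theorem and Markov's inequality, except with probability $2e\sqrt N2^{-D}$, this happens for a set of $z$ of measure at most $1/2$. Averaging over the translates, the points that are not close then have measure at least $1/4$. Thus
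$$
\|\zeta_{t+1}-\tilde\zeta_{t+1}\|_1\ge\frac{(1-a)D\sqrt\lambda}{256(N+1)}.
$$
Now (8) and (9) give $\omega_t\le e^{-c'D}$, with $c'>0$ depending only on $a$. For small $c$ and large $D$, both this bound and the sum of the three exceptional probabilities are at most $N^{-8}$. ∎

**Lemma 17.** *Let $2\le t<T$.*

*(i) If $t$ is separated, then given $\mathcal G_t$, site $t+1$ is separated with probability at least $1-3N^{-8}$.*

*(ii) If $t$ is a wide hole, then given $\mathcal G_{t-1}$, at least one of $t,t+1$ is separated with probability at least $(1-a)/(4N)$.*

*Proof.* Suppose that $\omega_t<1$. By (2), the conditional law of the new particles at $t+1$, restricted to $F_{t+1}^c$, is at most $(1-\omega_t)^{-1}$ times the product of its unrestricted marginals. Lemma 16 gives
$$
\mathbb P(t+1\text{ is separated}\mid\mathcal G_t)\ge1-\omega_t-\frac{N^{-8}}{1-\omega_t}. \tag{10}
$$
This proves (i).

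For (ii), if $\omega_{t-1}\le1/2$, apply (10) at $t-1$. Otherwise $F_t$ has conditional probability at least $1/2$. On $F_t$, Lemma 14 shows that the right side of (10) is at least $(1-a)/(2N)$ for large $D$. ∎

### D.2. Proof of Theorem 5(ii) and (iii)

*Upper bounds.* We have $\delta_t\le N^{-1}\mathbb I\{t\in H\}+\mathbb I(F_t^c)$, and $F_1$ always holds. By Lemma 14, a maximal run of sites at which $F_t$ fails begins at $u+1$ with probability at most $\epsilon\,\mathbb I\{u\in H\}$. By Lemma 15, its conditional expected length is at most $2(s+1)e^{4D/a^4}$. Lemma 13 with $\theta=1$ gives
$$
\sum_tq_t\le2\kappa^2\Big(\frac1N+2\epsilon(s+1)e^{4D/a^4}\Big)|H|.
$$
This is at most $|H|/2$ for all $N\ge e^{CD}$, if $C$ is large. Part (iii) follows by iteration and Markov's inequality.

Next take $\theta=1+1/(2\kappa)$ and $\Psi=\sum_{t\in H}\theta^{-t}$. Lemma 14 gives $\mathbb P(F_t^c)\le\epsilon\,|\{u\in H:u<t\}|$. By Lemma 13, the value $\Psi'$ after one iteration satisfies
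$$
\mathbb E\Psi'\le2\kappa^2(N^{-1}+2\kappa\epsilon)\Psi\le\Psi/2
$$
when $N\ge D^8$ and $D$ is large. We always have $\Psi\le2\kappa$, and $\Psi\ge\theta^{-T}$ if there is a hole. Hence $\mathbb P(\tau>T)\le2\kappa(\theta/2)^T\to0$, which is the upper bound in (ii).

*Lower bound.* Let $\ell=N^6$, and let box $i$ consist of the sites $i\ell+1,\dots,(i+1)\ell$. Call a box *infected* if it contains at least $N^2$ wide holes. For $i\ge1$ with $(i+4)\ell\le T$, call $(i,k)$ *bad* if box $i$ is infected at iteration $k$, but one of the boxes $i+1,i+2,i+3$ is not infected at iteration $k+1$. A bad pair requires a forward failure at $i$, or a backward failure at one of $i+1,i+2,i+3$, defined as follows.

A *forward failure* at $i$ means that box $i$ is infected, but some site in the next three boxes is not separated. In an infected box, select at least $N^2/2$ wide holes at mutual distance at least two. Apply Lemma 17(ii) to them successively, and Lemma 17(i) from the first separated site after $i\ell$. Given $\mathcal G_{i\ell}$, the failure has probability at most
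$$
e^{-(1-a)N/8}+4\ell\cdot3N^{-8}\le13N^{-2}.
$$
It is $\mathcal G_{(i+4)\ell}$-measurable. By successive conditioning over boxes and iterations, the forward failures with $i$ in one residue class modulo 4 form a $13N^{-2}$-sparse set.

A *backward failure* at $i$ means that all sites of box $i$ are separated, but the box is not infected in the output. At a separated site, both chains select the index of a specified wide pair with conditional probability at least $1/(\kappa(N+1))\ge N^{-2}$. Given the forward pass and the indices to the right of the box, the number of wide holes thus dominates a $\mathrm{Binomial}(N^6,N^{-2})$ variable. The failure has conditional probability at most $e^{-N^4/8}$. Conditioning from right to left, the backward failures form an $e^{-N^4/8}$-sparse set.

The bad pairs are covered by seven translates of these sets. For large $D$, the set $\mathcal B=\{(i-2k,k):(i,k)\text{ is bad}\}$ is therefore sparse, conditionally on the initial paths.

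Fix $r$. Apply Lemma 8 with $(r+1)\ell$ sites, to the sets of states whose first coordinate lies in $[0,1/4]$ and in $[1/2,3/4]$. With probability $1-o(1)$, some boxes $i_0+1,\dots,i_0+r$ inside $[T/4,T/2]$ are initially infected.

Use Lemma 7 with $f\equiv i_0$ and $n=\lfloor T/(7\ell)\rfloor$, and put $j_k=\varphi(k)+2k$. With conditional probability at least $1-2^{-r}$, box $j_0$ is one of these infected boxes. We have $j_{k+1}-j_k\in\{1,2,3\}$, so $(j_k+4)\ell\le T$ for $k\le n$ and large $T$. No pair $(j_k,k)$ is bad. By induction, box $j_k$ is infected at iteration $k$ for every $k\le n$, and so $\tau>T/(7\ell)$. Let $T\to\infty$ and then $r\to\infty$. ∎

### D.3. Proof of Theorem 5(i)

Let $N=1$. Since $\zeta_t\wedge\tilde\zeta_t\ge a$, the forward coupling can be generated by first tossing a coin with success probability $a$. On success, $X_t^1=\tilde X_t^1$ is an independent uniform point. The backward coupling can be generated from independent uniform variables $R_t$, by setting $J_t=\mathbb I\{R_t\le B_t^1\}$ and $\tilde J_t=\mathbb I\{R_t\le\tilde B_t^1\}$.

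Call $t$ *quiet* in an iteration if the coin succeeds and the uniform point avoids the cubes $\Lambda(z)$ for
$$
z\in\{x_{t-1},\tilde x_{t-1},x_{t+1},\tilde x_{t+1},X_{t-1}^1,\tilde X_{t-1}^1\},
$$
omitting undefined points. Given all earlier draws, $t$ fails to be quiet with probability at most $\varepsilon=1-a+6/D$.

For $1\le t<T$, there is a *link* at $t$ if $x_{t+1}\in\Lambda(x_t)$ or $\tilde x_{t+1}\in\Lambda(\tilde x_t)$. A site with neither a link nor a hole is *clean*. There is no link at $T$. Sites in $\mathbb Z\setminus[T]$ are always clean and quiet, with $R_t=0$.

Divide the iterations into blocks of three phases of length $K$, where $K$ is chosen below. Call $(t,j)$ *good* if $t-2,\dots,t+1$ are quiet throughout block $j$, and each $u\in\{t-2,t-1,t\}$ has $R_u\le1/2$ at least once in every phase. For $j=0$, require also that initially there is no link at $t$.

**Lemma 18.** *(i) If $(t,j)$ is good and there is no link at $t$ at the start of block $j$, then $t-2,t-1,t$ are clean at its end.*

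*(ii) Suppose that $u\le t$, and that $(u,j)$ and $(t,j)$ are good. If $u$ and $t$ are clean and $[u,t]$ has no holes at the start of block $j$, then $[u-2,t]$ has no holes at its end.*

*Proof.* Suppose that $t$ and $t+1$ are quiet and there is no link at $t$. In each system, no particle at $t+1$ lies in the cube of a particle at $t$. Both backward vectors at $t$ equal $(1/2,1/2)$, so $J_t=\tilde J_t$. No link is created at $t$, and a clean $t$ stays clean. If also $R_t\le1/2$, both outputs at $t$ equal the common uniform point. Then $t$ becomes clean and there is no link at $t-1$.

Applying this to $t$, $t-1$ and $t-2$ in successive phases proves (i).

For (ii), argue by induction over the iterations in the block. The new particles agree at $u$, or at site 1 if $u<1$. As the references agree, the forward coupling makes the two systems identical on $[u,t]\cap[T]$. The outputs agree at $t\wedge T$ by the first paragraph. The backward vectors, and hence the outputs, then agree on all of $[u,t]\cap[T]$. Part (i) covers $u-2$ and $u-1$. ∎

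Both initial paths have law $\pi$. Indeed, backward sampling in the unconditional particle filter has the same law as tracing ancestors. With constant potentials, the traced path is a Markov chain with kernel $M$. Under $\pi$, the events $x_{t+1}\in\Lambda(x_t)$ are independent, with probability at most $\varepsilon$.

The pairs that are not good are thus covered by four $3K\varepsilon$-sparse sets, nine $2^{-K}$-sparse sets and two $\varepsilon$-sparse sets. Choose $K$ large, and then $a_0$ and $D_0$, so that
$$
\mathcal B=\{(t+j,j):(t,j)\text{ is not good}\}
$$
is sparse.

Fix a site $t$ and $n\ge1$. Apply Lemma 7 to $f_\pm(j)=t+n\pm(j-n/2)/2$, obtaining $\varphi_\pm$. Put $l_j=\varphi_-(j)-j$ and $r_j=\varphi_+(j)-j$. Both sequences have increments in $\{-2,-1,0\}$, and all pairs $(l_j,j)$ and $(r_j,j)$ are good. By Lemma 18(i), the sites $l_j$ and $r_j$ are clean at the start of block $j$, for every $j\ge1$.

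Except with probability $2\cdot2^{-\lfloor n/4\rfloor}$, both $\varphi_+(0)$ and $\varphi_-(n)$ are at most $t+n$. In that case $r_0<l_0$ and $l_n\le t<r_n$. Let $j<n$ be the last index with $r_j\le l_j$. Then
$$
[l_{j+1},r_{j+1}]\subset[r_j-2,r_j],
$$
so this interval has no holes at the start of block $j+1$. By Lemma 18(ii) and induction, $[l_n,r_n]$ has no holes at iteration $3Kn$. In particular, $t$ is not a hole. A union bound over $t$ gives
$$
\mathbb P(\tau>3Kn)\le2T\,2^{-\lfloor n/4\rfloor},
$$
which proves Theorem 5(i). ∎

## Appendix E. Mixing time on finite state spaces

We prove Proposition 2 by a block entropy argument, in the spirit of Marton (2019) and Caputo and Parisi (2021). We use the following result of Cohen et al. (1993). If any two rows of a stochastic matrix are within total variation distance $\rho$, then the matrix contracts relative entropy by a factor $\rho$.

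Take densities with respect to counting measure. Run Algorithm 1 from a random reference $X$, with law either $\mu$ or $\pi$. For variables $Y$ and $Z$, let $\mathrm{KL}(Y\mid Z)$ be the relative entropy between the conditional laws of $Y$ given $Z$ in these two experiments, averaged under the first.

Let $C_t$ be the multiset of the $N+1$ particles at $t$. Given the forward pass, the law of the output depends only on $C=C_{1:T}$. Since $\pi P_N=\pi$, data processing gives $\mathrm{KL}(\mu P_N\,\|\,\pi)\le\mathrm{KL}(C)$.

*Step 1: a subset of sites carries at most half the entropy.* Let $\Delta_t$ be the total variation distance between the two conditional laws of $X_t$ given $X_{<t}$. Pinsker's inequality and the chain rule give $\sum_t\mathbb E_\mu\Delta_t^2\le\mathrm{KL}(X)/2$.

By (1), the transitions of $\pi$ contract total variation by a factor $1-\sigma$. For $0\le s<t$, induction on $t$ shows that the two conditional laws of $X_t$ given $X_{\le s}$ are within distance
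$$
\sum_{u=s+1}^t(1-\sigma)^{t-u}\,\mathbb E_\mu[\Delta_u\mid X_{\le s}].
$$
The conditional law under $\pi$ has point masses at least $\sigma$. The relative entropy is therefore at most $4/\sigma$ times the square of this distance. By the Cauchy–Schwarz inequality, for any $\ell\ge1$,
$$
\sum_t\mathrm{KL}(X_t\mid X_{\le t-\ell})\le2\sigma^{-3}\,\mathrm{KL}(X).
$$

If $A\subset[T]$ is a residue class modulo $\ell$, then the chain rule, the Markov property of $\pi$ and convexity give $\mathrm{KL}(X_A)\le\sum_{t\in A}\mathrm{KL}(X_t\mid X_{\le t-\ell})$. With $\ell=\lceil4\sigma^{-3}\rceil$, some residue class $A$ thus satisfies $\mathrm{KL}(X_A)\le\mathrm{KL}(X)/2$.

*Step 2: the remaining entropy contracts.* Cut $[T]$ after each point of $A$, obtaining intervals $I$ of length at most $\ell$. The subscript $<I$ denotes the sites before $I$. Given $X$ and $C_{<I}$, the law of $C_I$ depends only on $X_I$ and $C_{<I}$.

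Fix $C_{<I}$ and a state $o$. For two inputs $x_I$ and $\tilde x_I$, the outcome $C_t=\{x_t,\tilde x_t,o,\dots,o\}$ for all $t\in I$ has probability at least $\underline M^{N\ell}$ under both. With $\rho=1-\underline M^{N\ell}$, we obtain
$$
\mathrm{KL}(C_I\mid X_A,C_{<I})\le\rho\,\mathrm{KL}(X_I\mid X_A,C_{<I})\le\rho\,\mathrm{KL}(X_I\mid X_A,X_{<I}).
$$
For the second inequality, note that under $\pi$ the law of $X_I$ given $(X_A,X_{<I},C_{<I})$ depends only on $X_A$. Convexity therefore allows us to add $X_{<I}$ to the conditioning. We may then remove $C_{<I}$, which is conditionally independent of $X$ given $X_{<I}$ in both experiments.

Summing over $I$ with the chain rule gives
$$
\mathrm{KL}(C)\le\mathrm{KL}(X_A,C)\le\mathrm{KL}(X_A)+\rho\big(\mathrm{KL}(X)-\mathrm{KL}(X_A)\big)\le\frac{1+\rho}2\,\mathrm{KL}(X).
$$
A point mass has relative entropy at most $T\log(1/\sigma)$ with respect to $\pi$. Iteration and Pinsker's inequality prove Proposition 2. ∎
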